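\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Fast Rearrangement of Cooperative Nonholonomic Fleets without Ever Entering a Velocity Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}
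\maketitle

\begin{abstract}
This paper studies fleets of planar unicycles with bounded inputs and adjustable, positive speeds. No vehicle may ever enter the velocity obstacle of another vehicle within a range $R$. We show that this requirement costs little time under centralized planning. Suppose the fleet starts with a common velocity, and its starts and goals lie on a square grid whose spacing is 24 times the minimum separation. For every $\epsilon>0$, all vehicles can then reach their goals in time $O(\Delta+R^\epsilon)$, where $\Delta$ is the longest trip, regardless of their number. With unlimited range, $R$ is replaced by the diameter $D$ of the starts and goals, and arbitrary formations, even close-packed ones, can be rearranged in time $O(D)$. If arbitrarily small positive speeds are allowed, a random permutation of a grid of sufficiently large constant spacing is completed, with high probability, within a factor $1+o(1)$ of the time the longest trip would take in empty space. Finally, with unlimited range, every formation is reachable from every safe state. The main tool is an arithmetic assignment of lane speeds that lets very many vehicles maneuver independently at the same time.
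\end{abstract}

\section{Introduction}

As autonomous vessels and aircraft begin to share crowded spaces, a safety guarantee must cover many vehicles at once, and it must leave them able to reach their destinations. Vehicles that cannot stop call for a predictive notion of safety. The velocity obstacle (VO)~\cite{Fiorini} provides one: two vehicles are safe if they would not collide by keeping their present velocities.

Control barrier functions (CBFs)~\cite{Ames} turn such a condition into an invariant of the motion. Haraldsen, Wiig, Ames, and Pettersen~\cite{Haraldsen} apply this idea to a unicycle with positive speed, using one barrier for the speed and one for the heading. Their guarantee is stated for a single obstacle. With several obstacles it applies only when the individual maneuvers happen to be compatible, and arrival at the goal is demonstrated by simulation. For cooperating vehicles, Lalish and Morgansen~\cite{Lalish} keep a fleet of any size free of collision courses once it is free of them, while \cite{Berg} imposes the condition over a finite horizon. We know of no bound on the arrival time of a large fleet that obeys the VO condition at all times. Indeed, the condition is often regarded as too restrictive for dense traffic, and recent CBF designs relax it~\cite{Park,Kashiri}.

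Much more is known when only distances are constrained. Random traffic of $N$ vehicles with a velocity-dependent safety distance has transfer time $\Theta(\sqrt N)$~\cite{Sharma}. Demaine et al.~\cite{Demaine} rearrange well-separated holonomic discs in time proportional to the longest trip, and Guo and Yu~\cite{Guo} come within a factor $1.5+o(1)$ of the optimum for random instances on grid graphs. These schedules allow a robot to drive straight at another one, provided that it stops or turns in time. At the opposite extreme, discs of positive density can keep distinct constant velocities forever without colliding~\cite{Kuperberg,Benjamini}, but such motions involve neither maneuvers nor prescribed goals.

This leaves a basic question about the safety notion of~\cite{Haraldsen}. Can all pairwise VO constraints be kept compatible while every vehicle travels to its own goal, and how much time does this cost? We address it for cooperating vehicles whose speed can vary in an interval. Let $\Delta$ be the longest trip, $D$ the diameter of the starts and goals, and $R$ the range within which the VO condition is enforced. In the first three results, the fleet starts with a common velocity.
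\begin{itemize}
\item If the starts and goals lie on a grid whose spacing is 24 minimum separations, time $O(\Delta+\min\{R,D\}^\epsilon)$ suffices for every $\epsilon>0$ (Theorem~\ref{thm:grid}). On grids, the constant-factor guarantee of~\cite{Demaine} thus survives the VO constraints, up to a subpolynomial additive term.
\item For arbitrary formations, including close-packed ones, time $O(D)$ suffices with $R=\infty$ (Theorem~\ref{thm:any}).
\item If all speeds in $(0,v_{\max}]$ are allowed, as in~\cite{Haraldsen}, a random permutation of a grid of large constant spacing takes time $(1+o(1))\Delta/v_{\max}$ with high probability, again with $R=\infty$ (Theorem~\ref{thm:random}).
\item For $R=\infty$ the safe set contains no traps: every formation can be reached from every safe state (Theorem~\ref{thm:traps}).
\end{itemize}
The motions are planned centrally and executed exactly, and the constants are large. The results describe what the VO principle permits. They do not provide a reactive controller or cover noncooperative obstacles.

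Section~\ref{sec:math} collects the tools that we need, and Section~\ref{sec:problem} states the problem and reduces it to geometry. Section~\ref{sec:control} constructs the maneuvers and proves the guarantees. Random traffic is treated in Section~\ref{sec:random}, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Framework}\label{sec:math}

This section recalls some facts on algebraic integers and permutation networks. We identify $\R^2$ with $\mathbb{C}$ when convenient, denote the imaginary unit by $\im$, and write $\ba\times\bb=a_1b_2-a_2b_1$.

Let $\mathcal{R}\subset\R$ be a ring with a $\Z$-basis $e_1=1,e_2,\dots,e_n$. The \emph{height} of an element is the largest absolute value of its coordinates in this basis. The height of a product is at most a constant times the product of the heights.

\begin{lemma}\label{lem:dense}
There is a constant $C$, depending only on $\mathcal{R}$ and its basis, with the following property. For every integer $H\geq1$ and real $t$ with $|t|\leq H$, some $\alpha\in\mathcal{R}$ of height at most $CH$ satisfies $|\alpha-t|\leq CH^{1-n}$.
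\end{lemma}
\begin{proof}
The $(H+1)^n$ elements with coordinates in $\{0,\dots,H\}$ lie in an interval of length $O(H)$. The difference of the closest two is an element $\gamma\neq0$ of height at most $H$ with $|\gamma|=O(H^{1-n})$. The elements $\gamma e_1,\dots,\gamma e_n$ have height $O(H)$ and absolute value $O(H^{1-n})$, and their coordinate vectors form a basis of $\R^n$. Expand $(t,0,\dots,0)$ in that basis and round the coefficients to integers. This changes the coordinates by $O(H)$ and the real number they represent by $O(H^{1-n})$.
\end{proof}

For a prime $2k+1\geq5$, let $\theta\triangleq2\cos\frac{2\pi}{2k+1}$ and $\OO\triangleq\Z[\theta]$. This ring has the basis $1,\theta,\dots,\theta^{k-1}$. The $k$ conjugates of $\theta$ are real, and $\theta$ is the largest. For $\alpha\in\OO$, the sum $\Tr\alpha$ and the product of its conjugates are integers, and the product is nonzero if $\alpha\neq0$. Hence there is $c_k>0$ such that, for every positive integer $\mu$,
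\begin{equation}\label{eq:liouville}
|\alpha|\geq c_k\,\mu^kH^{1-k}
\end{equation}
whenever $\alpha\in\mu\OO$ is nonzero and has height at most $H$.

We also use the rearrangeability of the Bene\v{s} network.

\begin{lemma}[\cite{Benes}]\label{lem:benes}
Every permutation of $\{0,1\}^n$ is a product of $2n-1$ stages, associated with the coordinates $1,2,\dots,n,\dots,2,1$. Each stage exchanges some of the pairs that differ only in its coordinate, and fixes all other points.
\end{lemma}

\section{Problem and Motivation}\label{sec:problem}

We consider $N\geq2$ vehicles with the model used in~\cite{Haraldsen},
\begin{equation}\label{eq:vehicle}
\dot{\bp}_i=\bv_i\triangleq v_i\begin{bmatrix}\cos\psi_i\\ \sin\psi_i\end{bmatrix},\quad \dot\psi_i=r_i,\quad \dot v_i=a_i,
\end{equation}
where $|r_i|\leq r_{\max}$ and $|a_i|\leq a_{\max}$ for given $r_{\max},a_{\max}>0$.

\begin{assumption}\label{ass:v}
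The speeds satisfy $v_i>0$ and $v_i\in[v_{\min},v_{\max}]$, where $0\leq v_{\min}<v_{\max}$.
\end{assumption}

The speed interval may be arbitrarily narrow, and $v_{\min}=0$ gives the setting of~\cite{Haraldsen}. States and motions that respect these bounds are called \emph{admissible}. Double indices denote differences, as in $\bp_{ij}\triangleq\bp_i-\bp_j$.

\subsection{Control Objectives}

The vehicles must keep a minimum separation, which we take as the unit of length. A \emph{formation} is a tuple $\bq=(\bq_1,\dots,\bq_N)$ of points with $\Vert\bq_{ij}\Vert\geq1$ for all $i\neq j$. Given a start formation $\bs$ and a goal formation $\bg$, let
\begin{equation}
\Delta\triangleq\max_i\Vert\bg_i-\bs_i\Vert,\qquad D\triangleq\operatorname{diam}\bigcup_i\{\bs_i,\bg_i\}.
\end{equation}
A \emph{rearrangement} of duration $T$ is an admissible motion with
\begin{equation}
\bp_i(0)=\bs_i,\qquad \bp_i(T)=\bg_i,\qquad\forall i,
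\end{equation}
in which the vehicles have a given common velocity at time $0$ and some common velocity at time $T$. Afterwards they can circle in unison indefinitely. Even with no safety constraint,
\begin{equation}\label{eq:trivial}
T\geq\Delta/v_{\max}.
\end{equation}

Constants may depend on $v_{\min}$, $v_{\max}$, $r_{\max}$, and $a_{\max}$. They never depend on $N$, the range $R$ defined below, or the particular starts and goals. The symbol $C_\epsilon$ denotes a constant that may also depend on $\epsilon$, and may change from line to line.

\subsection{The Velocity Obstacle}

Vehicle $i$ is outside the VO of vehicle $j$ if
\begin{equation}\label{eq:vo}
\Vert\bp_{ij}+t\bv_{ij}\Vert\geq1,\qquad\forall t\geq0.
\end{equation}
For $\bv_{ij}\neq0$ this is the cone condition of \cite[Lemma~2]{Haraldsen}, and, as there, zero relative velocity is safe.

\begin{defi}
For a range $R\in[1,\infty]$, the safe set $\Set_R$ consists of the admissible states in which \eqref{eq:vo} holds for every pair with $\Vert\bp_{ij}\Vert\leq R$.
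\end{defi}

The range plays the role of the activation distance in~\cite{Haraldsen}. A fleet in $\Set_\infty$ remains collision-free forever if all inputs are set to zero. In a dense fleet each vehicle faces on the order of $R^2$ cones, so even a small displacement of a single vehicle is usually forbidden. We therefore work with collective maneuvers.

\begin{defi}
A \emph{move} takes a formation $\bq$ to $\bq+\bw$ along $\bq+s\bw$, $s\in[0,1]$. It is \emph{$R$-clear} if every pair satisfies at least one of
\begin{align}
\Vert\bq_{ij}+s\bw_{ij}\Vert&\geq1,&&\forall s\in\R,\label{eq:clear}\\
\Vert\bq_{ij}+s\bw_{ij}\Vert&>R,&&\forall s\in[0,1].\label{eq:far}
\end{align}
Its \emph{cost} is $1+\max_i\Vert\bw_i\Vert$. An \emph{$R$-plan} is a finite sequence of consecutive $R$-clear moves, and its cost is the sum of their costs.
\end{defi}

Translations are clear, and the reverse of a plan is a plan of the same cost. For $\bw_{ij}\neq0$, condition \eqref{eq:clear} is equivalent to
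\begin{equation}\label{eq:cross}
|\bq_{ij}\times\bw_{ij}|\geq\Vert\bw_{ij}\Vert.
\end{equation}
Put $v_0\triangleq(v_{\min}+v_{\max})/2$, $\bv_0\triangleq[v_0,0]^\top$, and $\eta\triangleq(v_{\max}-v_{\min})/4$.

\begin{lemma}\label{lem:execute}
If there is an $R$-plan of cost $\Gamma$ from $\bs$ to $\bg$, then there is a rearrangement of duration $O(1+\Gamma)$ that stays in $\Set_R$ and ends with the common velocity $\bv_0$.
\end{lemma}
\begin{proof}
The vehicles first apply identical inputs to reach the velocity $\bv_0$. This takes bounded time and translates the formation by a bounded vector. We add the opposite translation to the beginning of the plan and restart the clock.

Let $A\triangleq\frac12\min\{a_{\max},r_{\max}v_0/2\}$. A curve with speed in $[v_0-\eta,v_0+\eta]$ and $\Vert\ddot\bp_i\Vert\leq A$ is admissible, because $|a_i|\leq\Vert\ddot\bp_i\Vert$, $|r_i|\leq\Vert\ddot\bp_i\Vert/v_i$, and $v_0-\eta\geq v_0/2$. Let $\bc(t)$ be a uniform circular motion with $\bc(0)=0$, $\dot\bc(0)=\bv_0$, and $\Vert\ddot\bc\Vert=A/2$. Set $\bp_i(t)=\bc(t)+\bq_i(t)$, where $\bq(t)$ runs through the moves as follows. A move with $W=\max_i\Vert\bw_i\Vert$ is traversed as $\bq+\varphi(t/t_W)\bw$, where $t$ is measured from the start of the move and
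\begin{equation*}
\varphi(s)\triangleq3s^2-2s^3,\quad t_W\triangleq\max\Big\{1,\tfrac{3W}{2\eta},\sqrt{\tfrac{12W}{A}}\Big\}.
\end{equation*}
Then $\dot\bq_i$ is continuous, $\Vert\dot\bq_i\Vert\leq\eta$, and $\Vert\ddot\bq_i\Vert\leq A/2$, so the motion is admissible. After the last move the fleet completes its current lap. The total time is $O(1+\Gamma)$.

During a move, $\bv_{ij}$ is a multiple of $\bw_{ij}$, so the ray in \eqref{eq:vo} is contained in the set of points appearing in \eqref{eq:clear}. A pair satisfying \eqref{eq:far} is out of range. The state therefore stays in $\Set_R$.
\end{proof}

\section{Safe Rearrangement using\\ Velocity Obstacles}\label{sec:control}

We now construct plans of low cost. Section~\ref{ssec:lanes} introduces maneuvers along lanes, which are always safe but treat many vehicles alike. In Section~\ref{ssec:speeds} we assign a speed to each lane. Section~\ref{ssec:select} uses these speeds to displace an arbitrary subset of the fleet, and the guarantees follow in Section~\ref{ssec:guarantees}.

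\subsection{Lane Maneuvers}\label{ssec:lanes}

Suppose that all vehicles have integer abscissas. A \emph{column move} displaces each vehicle vertically by a real amount that depends only on its abscissa. It is $\infty$-clear, since two vehicles in the same column keep their relative position, and two in different columns keep a horizontal distance of at least one. \emph{Row moves} are defined in the same way.

Divide $\Z^2$ into cells of side $12$, indexed by $z=(x,y)\in\Z^2$. For $u\in\{0,\dots,11\}$, \emph{site} $u$ of cell $z$ is the point $(12x+u,12y+u)$. A \emph{rectangle} is a set of cells $I\times J$, where $I,J\subseteq\Z$ are arbitrary.

\begin{lemma}\label{lem:transfer}
Let all vehicles be on sites, with none on site $4$. Let $u,u'\neq4$, and suppose that site $u'$ is vacant in every cell of a rectangle $I\times J$. There is an $\infty$-plan of cost $O(1)$ that takes the vehicles on site $u$ in $I\times J$ to site $u'$ of their cells, and restores all other vehicles.
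\end{lemma}
\begin{proof}
Shift the rows with ordinates $12y+u$, $y\in J$, by $4-u$. The columns with abscissas $12x+4$, $x\in I$, now contain exactly the vehicles to be transferred. Shift these columns by $4-u$, and then shift the rows back. The vehicles in question are now on site $4$, and all others are restored. The same three moves with $u'$ in place of $u$, applied to the desired final formation, produce this same intermediate formation. Their reverse completes the plan.
\end{proof}

Among $m\times m$ cells, an arbitrary subset may need on the order of $m$ rectangles. The next two subsections remove this bottleneck.

\subsection{Speed Assignment}\label{ssec:speeds}

Let every vehicle in a cell $(x,y)$ move vertically at a rate $b(x)$, and let some selected vehicles also move to the right at unit rate. Whether an unselected vehicle in cell $z=(x,y)$ is on a collision course with a selected one in cell $z'=(x',y')$ is governed by
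\begin{equation}\label{eq:Phi}
\Phi(z,z')\triangleq y-y'+(x-x')\big(b(x)-b(x')\big).
\end{equation}

\begin{lemma}\label{lem:speeds}
Let $\epsilon>0$ and $M\triangleq\{0,\dots,m-1\}$, $m\geq1$. There are a function $b:M\to[-\frac1{50},\frac1{50}]$ and a partition of $M^2$ into at most $C_\epsilon m^\epsilon$ rectangles, called blocks, such that:
\begin{enumerate}
\item[(a)] $|\Phi(z,z')|\geq2$ for distinct $z,z'$ in the same block;
\item[(b)] for any blocks $B',B$, two values of $\Phi$ on $B'\times B$ differ either by at most $\frac16$ or by at least $2$.
\end{enumerate}
\end{lemma}

The proof lets the speed of a column be an algebraic conjugate of its position, as in cut-and-project sets~\cite{Meyer}. It then uses the positivity of the trace of a square in a totally real field of high degree. We borrow this second device from Pohoata's construction for the minimal distance problem~\cite{Pohoata}.

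\begin{proof}
Fix a prime $2k+1\geq5$ with $3/(2k)\leq\epsilon$, and let $\OO=\Z[\theta]$ be as in Section~\ref{sec:math}. All constants in this proof depend only on $k$.

\emph{Step 1: a quadratic extension.} Choose integers $n_1$ and $n_2>0$ such that $n_1/n_2$ lies strictly between $\theta$ and its next largest conjugate, and put $\tau\triangleq n_2\theta-n_1$. Then $\tau>0$, and its other $k-1$ conjugates are negative. In particular $\tau$ is not a square in $\mathbb{Q}(\theta)$, so $\OO'\triangleq\OO+\OO\sqrt\tau$ is a subring of $\R$ of rank $2k$. For $\xi=\xi_1+\xi_2\sqrt\tau\in\OO'$ write $\xi^*\triangleq\xi_1-\xi_2\sqrt\tau$, so that $\xi\xi^*=\xi_1^2-\tau\xi_2^2\in\OO$.

The conjugates of $\zeta\in\mathbb{Q}(\theta)$ are $k$ independent real linear forms in its coordinates. The rational quadratic form $\zeta\mapsto-\Tr(\tau\zeta^2)$ therefore has $k-1$ positive squares and one negative square. Diagonalizing it over $\mathbb{Q}$, we find a linear map $\lambda:\OO\to\Z$ on whose kernel it is positive definite. Since $\Tr(\xi_1^2)$ is positive definite as well,
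\begin{equation}\label{eq:positive}
\xi\neq0,\ \lambda(\xi_2)=0\implies\Tr(\xi\xi^*)>0.
\end{equation}

\emph{Step 2: labels.} Let $H\geq1$ be an integer, to be fixed shortly. Lemma~\ref{lem:dense}, applied in $\OO'$ to $t=xH/m$, gives each $x\in M$ a label $\xi(x)\in\OO'$ of height $O(H)$ with
\begin{equation}\label{eq:xlabel}
\left|\tfrac mH\,\xi(x)-x\right|=O(mH^{-2k}).
\end{equation}
Choose an integer constant $C_1\geq1$ such that $|\xi(x)^*|\leq C_1H/50$ always holds, and define
\begin{equation}
b(x)\triangleq\frac{\xi(x)^*}{C_1H},\qquad \rho\triangleq\frac{m}{C_1H^2}.
\end{equation}
Lemma~\ref{lem:dense}, applied in $\OO$ to $t=y/\rho$ with $C_1H^2$ in place of $H$, gives each $y\in M$ a label $\nu(y)\in\OO$ of height $O(H^2)$ with
\begin{equation}\label{eq:ylabel}
|\rho\,\nu(y)-y|=O(mH^{-2k}).
\end{equation}
Now fix $H=\lceil(C_2m)^{1/(2k)}\rceil$, with a constant $C_2\geq1$ so large that the left sides of \eqref{eq:xlabel} and \eqref{eq:ylabel} are at most $1/30$. Both labelings are then injective. For $z=(x,y)$ and $z'=(x',y')$, define
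\begin{equation*}
\alpha(z,z')\triangleq\nu(y)-\nu(y')+\big(\xi(x)-\xi(x')\big)\big(\xi(x)-\xi(x')\big)^*.
\end{equation*}
This is an element of $\OO$ of height $O(H^2)$, and
\begin{equation}\label{eq:approx}
|\Phi(z,z')-\rho\,\alpha(z,z')|\leq\tfrac2{30}+\tfrac2{30}\cdot\tfrac1{25}<\tfrac1{12}.
\end{equation}

\emph{Step 3: blocks.} Suppose that a difference $\delta\neq0$ of two values of $\alpha$ lies in $\mu\OO$. By \eqref{eq:liouville}, $\rho|\delta|\geq c\,\mu^kmH^{-2k}$ for a constant $c>0$. Since $H^{2k}=O(m)$, we can fix a constant integer $\mu$ such that
\begin{equation}\label{eq:gap}
\rho|\delta|\geq3
\end{equation}
for all such $\delta$. Classify the indices $x$ by the residue of $\xi(x)$ modulo $\mu\OO'$ and by the integer $\lambda(\xi_2(x))$. Classify the indices $y$ by the residue of $\nu(y)$ modulo $\mu\OO$ and by the integer $\Tr\nu(y)$. There are $O(H)$ and $O(H^2)$ classes, respectively. The blocks are the products of two such classes, and their number is $O(H^3)=O(m^{3/(2k)})$.

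On $B'\times B$, the residue of $\alpha$ modulo $\mu\OO$ is constant. Two of its values are thus equal or satisfy \eqref{eq:gap}, and (b) follows from \eqref{eq:approx}.

For (a), let $z\neq z'$ lie in one block. If $x\neq x'$, the traces of $\nu(y)$ and $\nu(y')$ cancel, and \eqref{eq:positive} gives $\Tr\alpha(z,z')>0$. If $x=x'$, then $\alpha(z,z')=\nu(y)-\nu(y')\neq0$. In both cases $\alpha(z,z')$ differs from $\alpha(z,z)=0$ by a nonzero element of $\mu\OO$. Hence \eqref{eq:gap} and \eqref{eq:approx} yield $|\Phi(z,z')|\geq2$.
\end{proof}

\subsection{Selective Maneuvers}\label{ssec:select}

Property (a) lets all vehicles in one block choose their maneuvers independently. Property (b) leaves gaps in which the rest of the fleet can travel meanwhile.

\begin{lemma}\label{lem:select}
Let $\epsilon>0$ and $1\leq R<\infty$. Suppose that all vehicles are on site $0$, and prescribe for each of them one of the sites $0,2,3$ of its cell. There is an $R$-plan of cost at most $C_\epsilon R^\epsilon$ that takes every vehicle to its prescribed site. Each vehicle stays within distance one of the square spanned by its cell.
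\end{lemma}
\begin{proof}
Let $m=3\lceil R\rceil$, and apply Lemma~\ref{lem:speeds} with $\epsilon/2$ to obtain $K\leq C_\epsilon R^{\epsilon/2}$ blocks. Tile the cells by $m\times m$ windows, and extend $b$ and the blocks periodically. Each extended block is still a rectangle. The \emph{core} of a window is its central square of side $m/3$. For a block $B$, the set $B^\circ$ of its cells that lie in cores is also a rectangle. As the tiling runs through its nine shifts by multiples of $m/3$, the $9K$ sets $B^\circ$ partition $\Z^2$.

We perform one round for each set $B^\circ$ and each $\beta\in\{2,3\}$, using the corresponding tiling. The \emph{selected} vehicles of the round are those in $B^\circ$ whose prescribed site is $\beta$. At the start of the round, every vehicle is on site $0$, $2$, or $3$, the selected vehicles are on site $0$, and site $\beta$ is vacant throughout $B^\circ$.

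\emph{Step 1: making room.} Consider a block $B'\neq B$. Call a site $u$ \emph{obstructed} for $B'$ if $|12\Phi(z,z')+u|<\frac32$ for some $z\in B'$ and $z'\in B$ in a common window. If both a site in $\{0,2,3\}$ and a site in $\{8,10,11\}$ were obstructed, the corresponding values of $12\Phi$ would differ by more than $2$ and less than $14$. This contradicts Lemma~\ref{lem:speeds}(b). For each $B'$ with an obstructed site in $\{0,2,3\}$, use Lemma~\ref{lem:transfer} to take its vehicles from sites $0,2,3$ to sites $8,10,11$, respectively.

Now consider an unselected vehicle on site $u$ of cell $z$, and a selected vehicle in cell $z'$ of the same window. Then
\begin{equation}\label{eq:room}
|12\Phi(z,z')+u|\geq\tfrac32.
\end{equation}
For $z\notin B$ this has just been arranged. For $z\in B$ it follows from Lemma~\ref{lem:speeds}(a), because a cell holds at most one vehicle, and so $z\neq z'$.

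\emph{Step 2: the selective move.} Displace the vehicle in cell $(x,y)$ by $[1,b(x)]^\top$ if it is selected, and by $[0,b(x)]^\top$ otherwise. Two vehicles of the same kind move relative to each other as in a column move, so they satisfy \eqref{eq:clear}. Let $i$ be unselected and $j$ selected, with $z$, $z'$, and $u$ as above, and put $e\triangleq b(x)-b(x')$. Then
\begin{equation*}
\bq_{ij}=\begin{bmatrix}12(x-x')+u\\12(y-y')+u\end{bmatrix},\qquad\bw_{ij}=\begin{bmatrix}-1\\e\end{bmatrix}.
\end{equation*}
If the two vehicles share a window, \eqref{eq:room} and $|e|\leq\frac1{25}$ give
\begin{equation*}
|\bq_{ij}\times\bw_{ij}|=|12\Phi(z,z')+u+ue|\geq\tfrac32-\tfrac{11}{25}>\Vert\bw_{ij}\Vert,
\end{equation*}
which is \eqref{eq:cross}. Otherwise $z$ and $z'$ differ by at least $\lceil R\rceil+1$ in some coordinate, since $z'$ is in a core. The distance then remains at least $12\lceil R\rceil$ during the move, which gives \eqref{eq:far}. The move is therefore $R$-clear.

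\emph{Step 3: restoring the sites.} All abscissas are again integers, and the selected vehicles are exactly those with abscissas $12x+1$. Shift these columns by $1-b(x)$, and every other column $12x+u$ by $-b(x)$. This puts the selected vehicles on site $1$ and returns the others to their positions before Step~2. By Lemma~\ref{lem:transfer}, we can take the selected vehicles from site $1$ to site $\beta$ in $B^\circ$, and undo the transfers of Step~1.

There are $18K$ rounds of cost $O(K)$, so the total cost is $O(K^2)\leq C_\epsilon R^\epsilon$. The last claim is clear from the moves used.
\end{proof}

\begin{remark}
Some block has $m^{2-o(1)}$ cells, and its vehicles can choose their maneuvers independently. For this it is essential that the unselected vehicles shear as well. If each vehicle had to be able to make a clear move alone, it would need a line through its position that misses all other vehicles. By~\cite{Cohen}, at most $m^{3/2+o(1)}$ vehicles in a square of side $O(m)$ can have such lines.
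\end{remark}

\subsection{Safety and Arrival Guarantees}\label{ssec:guarantees}

\begin{theorem}\label{thm:grid}
Consider the vehicles \eqref{eq:vehicle} under Assumption~\ref{ass:v}, with all starts and goals in $24\Z^2$. For every $R\in[1,\infty]$ and $\epsilon>0$, there is a rearrangement that stays in $\Set_R$ and has duration
\begin{equation}\label{eq:main}
T\leq C\Delta+C_\epsilon\min\{R,D\}^\epsilon,
\end{equation}
where $C$ does not depend on $\epsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:execute}, it suffices to find an $R$-plan whose cost obeys a bound of the form \eqref{eq:main}. First let $R<\infty$, and let $\Sigma=C_\epsilon R^{\epsilon/2}\geq2$ bound the cost in Lemma~\ref{lem:select}.

Suppose that all vehicles are on site $0$, and that we wish to exchange the contents of some disjoint pairs of cells of the form $\{(x,y),(x+2^j,y)\}$, with $j$ fixed. Use Lemma~\ref{lem:select} to put the vehicles that must go right on site $2$, and those that must go left on site $3$. In one row move, shift all rows through sites $2$ by $12\cdot2^j$ and all rows through sites $3$ by $-12\cdot2^j$. Each cell again holds at most one vehicle, so the reverse of a plan from Lemma~\ref{lem:select} returns all vehicles to site $0$. The cost is $O(\Sigma+2^j)$. Vertical pairs are exchanged in the same way.

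Tile the cells by squares of side $2^h$, and address the cells of each tile by the $2h$ binary digits of their coordinates. By Lemma~\ref{lem:benes}, arbitrary permutations of the cells within all tiles can be realized simultaneously at cost
\begin{equation}\label{eq:tilecost}
O\Big(\sum_{j<h}(\Sigma+2^j)\Big)=O(2^h+h\Sigma).
\end{equation}

Associate with vehicle $i$ the transposition of the cells $\bs_i/12$ and $\bg_i/12+(1,0)$. The first of these cells has an even abscissa and the second an odd one, so the $N$ transpositions are disjoint. Let $h$ be the least integer with $2^{h-1}\geq\Delta/12+1$, and consider the four tilings with offsets in $\{0,2^{h-1}\}^2$. In at least one of them, the two cells of vehicle $i$ lie in a common tile. Assign its transposition to one such tiling, and realize the four resulting permutations in turn. A final translation by $[-12,0]^\top$ gives the formation $\bg$.

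The cost is bounded by \eqref{eq:tilecost}, with $2^h=O(1+\Delta)$. If $\Sigma\leq2^{h/2}$, then $h\Sigma=O(2^h)$. Otherwise $h\Sigma\leq2\Sigma\log_2\Sigma\leq C_\epsilon R^\epsilon$. The cost is thus at most $C\Delta+C_\epsilon R^\epsilon$, which proves the theorem for $R\leq D$.

In this plan, each vehicle stays within $O(2^h)$ of its start. Since $\Delta\leq D$ and $D\geq1$, all mutual distances stay below $C_3D$ for an absolute constant $C_3$. If $R>D$, we construct the plan for the range $C_3D$. Alternative \eqref{eq:far} then never occurs, so the plan is an $\infty$-plan, of cost at most $C\Delta+C_\epsilon D^\epsilon$.
\end{proof}

By \eqref{eq:trivial}, the duration is optimal up to a constant factor whenever $\Delta\geq\min\{R,D\}^\epsilon$. General formations can be brought onto a grid by a variant of the roundabout maneuver~\cite{Tomlin}.

\begin{theorem}\label{thm:any}
Consider the vehicles \eqref{eq:vehicle} under Assumption~\ref{ass:v}. For any two formations $\bs$ and $\bg$, there is a rearrangement of duration $O(D)$ that stays in $\Set_\infty$.
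\end{theorem}
\begin{proof}
Place the origin at $\bs_1$. The move with $\bw_i=\im\bq_i$ is $\infty$-clear, because $\Vert(1+s\im)\bq_{ij}\Vert\geq\Vert\bq_{ij}\Vert$ for all real $s$. It multiplies all distances by $\sqrt2$. After fourteen such moves from $\bs$, all distances are at least $128$. Make one more move, with its endpoints rounded to $24\Z^2$. Then $\Vert\bw_{ij}-\im\bq_{ij}\Vert\leq34$, and so
\begin{equation*}
|\bq_{ij}\times\bw_{ij}|\geq\Vert\bq_{ij}\Vert(\Vert\bq_{ij}\Vert-34)\geq\Vert\bq_{ij}\Vert+34\geq\Vert\bw_{ij}\Vert.
\end{equation*}
This is an $\infty$-plan of cost $O(D)$ from $\bs$ to a grid formation within distance $O(D)$ of the origin. The same holds for $\bg$. Join the two grid formations by the plan of Theorem~\ref{thm:grid} with $\epsilon=1$, follow the plan for $\bg$ in reverse, and apply Lemma~\ref{lem:execute}.
\end{proof}

This bound has the optimal order whenever $\Delta$ is comparable to $D$. It cannot be replaced by $O(1+\Delta)$, since constant stretch fails for densely packed discs even without the VO constraints~\cite{Demaine}. Next we drop the requirement of a common initial velocity, with no bound on the time.

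\begin{theorem}\label{thm:traps}
Consider the vehicles \eqref{eq:vehicle} under Assumption~\ref{ass:v}. From every state in $\Set_\infty$, every formation can be reached in finite time by an admissible motion that stays in $\Set_\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:any}, it suffices to reach a common velocity. Rotate the axes so that none of the initial velocities lies on the negative real axis, and write them as $v_0\zeta_i$ with $\zeta_i\in\mathbb{C}$. Using principal powers, choose $s_0\in(0,1)$ such that $v_0|\zeta_i^{s_0}-1|\leq\eta$ for all $i$.

The vehicles first keep their velocities for a time $t_1$, which preserves $\Set_\infty$. They then follow the velocities $v_0\zeta_i^s$ while $s$ decreases from $1$ to $s_0$. Each speed stays between its initial value and $v_0$. The input bounds hold if this phase is given a sufficiently long duration, which does not depend on $t_1$.

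Pairs with $\zeta_i=\zeta_j$ keep zero relative velocity. For the other pairs, note that $f(\zeta)=\zeta^s+\kappa\zeta$ is injective on $\mathbb{C}\setminus(-\infty,0]$ for all $\kappa\geq0$ and $s\in(0,1]$. This is obvious for $s=1$. For $s<1$, the map $f$ preserves the upper half-plane, the lower half-plane, and the positive axis. It increases on the axis, and on each half-plane $\operatorname{Im}f'$ has a fixed strict sign, so the average of $f'$ along any segment is nonzero.

It follows that the compact set of quotients $(\zeta_i^s-\zeta_j^s)/(\zeta_i-\zeta_j)$, $s\in[s_0,1]$, avoids $(-\infty,0]$. Hence there is $c>0$, depending on the initial state, with
\begin{equation*}
v_0\big|\zeta_i-\zeta_j+t(\zeta_i^s-\zeta_j^s)\big|\geq c,\qquad\forall t\geq0,\ s\in[s_0,1].
\end{equation*}
During the second phase, $\bp_{ij}$ differs from $t_1v_0(\zeta_i-\zeta_j)$ by an amount that is bounded independently of $t_1$. Thus \eqref{eq:vo} holds for all pairs once $t_1$ is large.

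All velocities now lie within $\eta$ of $\bv_0$. Slowly scale their differences from $\bv_0$ to zero by a common factor. Each relative position only advances along the ray in \eqref{eq:vo}, so the state stays in $\Set_\infty$.
\end{proof}

\begin{remark}
We enforce the VO condition itself, without the fixed margins of the barriers in~\cite{Haraldsen}. A velocity margin that is uniform in $N$ is impossible for $R=\infty$. If \eqref{eq:vo} persists under all velocity errors of size at most $e$, then $\Vert\bv_{ij}\Vert\geq2e$ for all pairs, and so $N\leq(1+v_{\max}/e)^2$.
\end{remark}

\section{Random Traffic}\label{sec:random}

We now show that for random traffic of small constant density, even the constant factor in \eqref{eq:main} can be removed. The fleet uses Theorem~\ref{thm:grid} to enter a special formation nearby, crosses in a single clear move, and uses Theorem~\ref{thm:grid} again to reach its goals. The crossing relies on a lattice with nonvanishing determinant. Such lattices arise from quaternion division algebras and are familiar from space-time coding~\cite{Belfiore}.

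\begin{lemma}\label{lem:lattice}
There is a lattice $\Lambda\subset\R^2\times\R^2$ of full rank such that $|\ba\times\bb|\geq1$ for every nonzero $(\ba,\bb)\in\Lambda$.
\end{lemma}
\begin{proof}
Let $\Lambda$ consist of the pairs $\ba=\zeta+\sqrt2\,\omega$, $\bb=\im(\zeta-\sqrt2\,\omega)$, with $\zeta,\omega\in\Z[e^{2\pi\im/3}]$. Then $\ba\times\bb=|\zeta|^2-2|\omega|^2$. Each squared modulus has the form $n_1^2-n_1n_2+n_2^2$, which is odd unless both integers $n_1,n_2$ are even. A nonzero squared modulus thus contains an even power of $2$. The integer $\ba\times\bb$ therefore vanishes only for $\zeta=\omega=0$.
\end{proof}

Since $\Lambda$ has full rank, there is an absolute constant $\kappa$ such that, for all $\sigma>0$, every half-open axis-parallel cube of side $\ell\geq\kappa\sigma$ contains at least $(\ell/\kappa\sigma)^4$ points of $\sigma\Lambda$.

\begin{theorem}\label{thm:random}
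Let Assumption~\ref{ass:v} hold with $v_{\min}=0$, and fix a multiple $L$ of $24$ with $L\geq576\kappa^2$. Let $N=n^2$ vehicles start on the grid $L\{0,\dots,n-1\}^2$, and let their goals be a uniformly random permutation of this grid. For all sufficiently large $N$, the following holds with probability at least $1-N^{-5}$. We have $\Delta\geq c\sqrt N$, and there is a rearrangement that stays in $\Set_\infty$, has duration
\begin{equation}
T\leq\Delta/v_{\max}+C(N\ln N)^{1/4},
\end{equation}
and gives every vehicle $i$ a path of length at most $\Vert\bg_i-\bs_i\Vert+C(N\ln N)^{1/4}$. The constants $c,C>0$ may depend on $L$.
\end{theorem}
\begin{proof}
Put $S\triangleq nL$, $h\triangleq\lceil(N\ln N)^{1/4}\rceil$, and $\ell\triangleq Lh$. Divide the plane into half-open squares of side $\ell$, with a corner at the origin. Each square contains at most $h^2$ grid points.

\emph{Step 1: the trips are spread out.} The probability that at least $j$ trips go from one given square to another is at most
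\begin{equation*}
\binom{h^2}{j}\Big(\frac{h^2}N\Big)^j\leq\Big(\frac{eh^4}{jN}\Big)^j.
\end{equation*}
For $j=\lceil e^2h^4/N\rceil$ this is at most $e^{-j}\leq N^{-7}$. At most $N^2$ ordered pairs of squares are relevant. Hence, with probability at least $1-N^{-5}$, each pair carries at most $8h^4/N$ trips. We assume this from now on. The $h^2$ vehicles of a full square then go to at least $N/(8h^2)$ different squares, which gives $\Delta\geq c\sqrt N$ for large $N$.

\emph{Step 2: one clear move.} If the start square and the goal square of a trip lie in the same row or in adjacent rows, replace its goal square by the square three rows higher. Each ordered pair of squares now carries at most $16h^4/N$ trips, and the two squares of every trip are at least two rows apart. For $\sigma\triangleq12\sqrt S$,
\begin{equation*}
\Big(\frac\ell{\kappa\sigma}\Big)^4=\Big(\frac L{144\kappa^2}\Big)^2\frac{h^4}N\geq\frac{16h^4}N\geq1.
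\end{equation*}
We can therefore give each trip its own point of $\sigma\Lambda$ in the product of its two squares. Round both components to $24\Z^2$, call the result $(\ba_i,\bb_i)$, and put $\bw_i\triangleq\bb_i-\ba_i$.

For large $N$, the differences $\ba_{ij}$ and $\bb_{ij}$ have norm at most $2S$, both before and after rounding, and rounding changes each by at most $34$. By Lemma~\ref{lem:lattice},
\begin{equation*}
|\ba_{ij}\times\bw_{ij}|=|\ba_{ij}\times\bb_{ij}|\geq\sigma^2-136S=8S\geq\Vert\bw_{ij}\Vert.
\end{equation*}
Thus $\ba$ and $\bb$ are formations, and the move between them is $\infty$-clear. Moreover, $\Vert\ba_i-\bs_i\Vert\leq5\ell$ and $\Vert\bb_i-\bg_i\Vert\leq5\ell$, and the vertical component of each $\bw_i$ has absolute value at least $\ell/2$. In particular, $W\triangleq\max_i\Vert\bw_i\Vert$ satisfies $\ell/2\leq W\leq\min\{2S,\Delta+10\ell\}$.

\emph{Step 3: crossing at full speed.} Starting from $\ba$ with the common velocity $\bv_0$, where now $v_0=v_{\max}/2$, use
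\begin{equation}
\bv_i(t)=\gamma_1(t)\,\bv_0+\gamma_2(t)\,v_{\max}\bw_i/W.
\end{equation}
The pair $(\gamma_1,\gamma_2)$ moves linearly along the legs
\begin{equation*}
(1,0)\to(1,\tfrac14)\to(0,\tfrac14)\to(0,1),
\end{equation*}
waits at $(0,1)$, and returns the same way. No speed exceeds $v_{\max}$. On the first leg all speeds are at least $v_{\max}/4$, and on the third leg all headings are constant, so these legs need only bounded time. On the second leg, the vertical components keep all speeds at least $v_{\max}\ell/(16S)$. Since $|r_i|\leq\Vert\dot\bv_i\Vert/v_i$, this leg is admissible with a duration $O(S/\ell)$, which is $o(\ell)$.

For large $N$ we can hence choose the waiting time so that $\int\gamma_2\,dt=W/v_{\max}$. The crossing then lasts $W/v_{\max}+O(\ell)$, and vehicle $i$ travels at most $\Vert\bw_i\Vert+O(\ell)$. It ends with the common velocity $\bv_0$ in a translate of $\bb$ by $O(\ell)$. Throughout, $\bv_{ij}$ is a multiple of $\bw_{ij}$, so the state stays in $\Set_\infty$ by Step~2.

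\emph{Step 4: the two ends.} Apply Theorem~\ref{thm:grid}, with $R=\infty$ and $\epsilon=\frac12$, from $\bs$ to $\ba$ before the crossing. After the crossing, undo the translation by Lemma~\ref{lem:execute} and apply the theorem from $\bb$ to $\bg$. These phases add $O(\ell+\sqrt S)=O(\ell)$ to the duration and to each path length.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

This paper showed that a centrally coordinated fleet of nonholonomic vehicles with adjustable speed can keep all of its VO constraints satisfied while every vehicle travels to its own goal. Starting from a common velocity, the time needed between grid formations is optimal up to a constant factor and an additive term that grows more slowly than any power of the range. Between arbitrary formations it is linear in the diameter. For random permutations of a sufficiently spaced grid, with no positive lower speed limit, it is asymptotically the time of the longest trip in empty space.

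Several questions remain open. We have not shown that the additive term in \eqref{eq:main} must grow with the range, or that a bound of this form holds for well-separated formations that do not lie on a grid. The construction varies the speeds, so it does not cover vehicles that can only steer. It would also be valuable to approach these bounds with decentralized feedback.

\begin{thebibliography}{99}

\bibitem{Fiorini} P.~Fiorini and Z.~Shiller, ``Motion planning in dynamic environments using velocity obstacles,'' \emph{Int. J. Robotics Research}, vol.~17, no.~7, 1998.

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, 2017.

\bibitem{Haraldsen} A.~Haraldsen, M.~S. Wiig, A.~D. Ames, and K.~Y. Pettersen, ``Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles,'' in \emph{Proc. American Control Conf.}, 2024, arXiv:2310.00713.

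\bibitem{Lalish} E.~Lalish and K.~A. Morgansen, ``Distributed reactive collision avoidance,'' \emph{Autonomous Robots}, vol.~32, 2012.

\bibitem{Berg} J.~van~den Berg, S.~J. Guy, M.~Lin, and D.~Manocha, ``Reciprocal $n$-body collision avoidance,'' in \emph{Robotics Research}. Springer, 2011.

\bibitem{Park} H.~K. Park, T.~Kim, and D.~Panagou, ``Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2026.

\bibitem{Kashiri} A.~Kashiri and Y.~Yaz{\i}c{\i}o\u{g}lu, ``SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance,'' arXiv:2610.08332, 2026.

\bibitem{Sharma} V.~Sharma, M.~Savchenko, E.~Frazzoli, and P.~G. Voulgaris, ``Time complexity of sensor-based vehicle routing,'' in \emph{Robotics: Science and Systems}, 2005.

\bibitem{Demaine} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer, and C.~Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch,'' \emph{SIAM J. Computing}, vol.~48, no.~6, 2019, arXiv:1801.01689.

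\bibitem{Guo} T.~Guo and J.~Yu, ``Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time,'' arXiv:2201.08976, 2022.

\bibitem{Kuperberg} K.~Kuperberg, ``A nonparallel cylinder packing with positive density,'' \emph{Mathematika}, vol.~37, 1990.

\bibitem{Benjamini} I.~Benjamini, A.~Shamov, and B.~Weiss, ``Non-colliding billiards in the plane,'' arXiv:2605.23575, 2026.

\bibitem{Benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{Meyer} Y.~Meyer, \emph{Algebraic Numbers and Harmonic Analysis}. North-Holland, 1972.

\bibitem{Pohoata} C.~Pohoata, ``The sharp exponent for the minimal distance problem,'' preprint, 2026.

\bibitem{Cohen} A.~Cohen, C.~Pohoata, and D.~Zakharov, ``Lower bounds for incidences,'' \emph{Inventiones Mathematicae}, 2025.

\bibitem{Tomlin} C.~Tomlin, G.~J. Pappas, and S.~Sastry, ``Conflict resolution for air traffic management: A study in multiagent hybrid systems,'' \emph{IEEE Trans. Automatic Control}, vol.~43, no.~4, 1998.

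\bibitem{Belfiore} J.-C. Belfiore, G.~Rekaya, and E.~Viterbo, ``The golden code: A $2\times2$ full-rate space-time code with nonvanishing determinants,'' \emph{IEEE Trans. Information Theory}, vol.~51, no.~4, 2005.

\end{thebibliography}
\end{document}
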